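# Total dual integrality for bidirected graphs without bad $K_4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an integer matrix in which the absolute values in each row add up to at most 2. We show that $Ax\le b$ has Chvátal rank at most 1 for every integer $b$ if and only if the bidirected graph of $A$ does not have the undirected $K_4$ as a minor. In that case, adding the odd circuit inequalities gives a totally dual integral system. Here a minor is obtained by deleting, switching and contracting; reversing an inequality is not allowed.

The theorem is a common generalization of the characterization by Gerards and Schrijver (1986) of the Edmonds–Johnson property for these matrices, and of the strong t-perfection of bad-$K_4$-free graphs, due to Schrijver (2002). Its proof uses neither result. Under a corresponding excluded-minor condition, we also obtain a min-max relation for maximum 2-satisfiability with hard and soft clauses.

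## 1. Introduction

A *bidirected graph* $G=(V,E)$ is a graph, possibly with loops and parallel edges, in which each end of each edge carries a sign. If $e$ has ends $u,v$ with signs $\sigma,\tau$, the *vector* of $e$ is $a_e:=\sigma\chi^u+\tau\chi^v$, where $\chi$ denotes an incidence vector in $\mathbb R^V$. The edge is *even* if $\sigma\ne\tau$ and *odd* if $\sigma=\tau$. An odd edge is *positive* or *negative* according to this common sign. Undirected graphs are regarded as bidirected graphs with all edges positive.

We write $VH$ and $EH$ for the vertex and edge sets of a subgraph $H$. A circuit $C$ is *odd* if it has an odd number of odd edges. Its *vector* is $a_C:=\frac12\sum_{e\in EC}a_e$, which has entries $0,\pm1$. We study the system

$$
(1)\qquad
\begin{array}{rll}
\text{(i)} & l_v\le x_v\le h_v & (v\in V),\\
\text{(ii)} & a_e^{\mathsf T}x\le b_e & (e\in E),\\
\text{(iii)} & a_C^{\mathsf T}x\le\lfloor\frac12 b(EC)\rfloor & (C\text{ an odd circuit}),
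\end{array}
$$

where $b\in\mathbb Z^E$, $l\in(\mathbb Z\cup\{-\infty\})^V$ and $h\in(\mathbb Z\cup\{\infty\})^V$.

Any integer system $Ax\le b$ with $\sum_j|A_{ij}|\le2$ for each row $i$ can be written as (1)(i),(ii). The $0,1$ case, studied by Johnson and Padberg [11], comprises the stable set problem and weighted 2-satisfiability.

Gerards and Schrijver [7] showed that (1) determines the Chvátal closure of (1)(i),(ii), and that one can optimize over it in polynomial time. So (1)(i),(ii) has Chvátal rank at most 1 precisely when (1) determines an integer polyhedron. A stronger property is that (1) be *totally dual integral*: for each $w\in\mathbb Z^V$ for which the maximum of $w^{\mathsf T}x$ over (1) is finite, the dual program has an integer optimum solution.

In two cases it is known when the Chvátal rank is at most 1 for all right-hand sides. The first is that of two-sided constraints. Call a subdivision of $K_4$ an *odd $K_4$* if the four circuits coming from the triangles are odd. By [7],

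(2) the system $l\le x\le h$, $b'_e\le a_e^{\mathsf T}x\le b_e$ $(e\in E)$ has Chvátal rank at most 1 for all integer $l,h,b',b$ if and only if $G$ contains no odd $K_4$.

This is called the *Edmonds–Johnson property*.

The second case is that of undirected graphs. For $l=0$ and $h=b=\mathbf 1$, integrality and total dual integrality of (1) are then known as *t-perfection* and *strong t-perfection*. Gerards [6] proved that graphs without odd $K_4$ are strongly t-perfect. Barahona and Mahjoub [1] found that an odd $K_4$ is itself t-perfect exactly when

(3) its paths of even length correspond to a 4-circuit of $K_4$, and its two other paths are single edges.

Gerards and Shepherd [8] called the remaining odd $K_4$'s *bad*, and showed that graphs without them are t-perfect. Schrijver [14] proved that these graphs are strongly t-perfect, and Gijswijt and Schrijver [9] extended this to $b$-stable sets.

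Neither case covers a one-sided system that mixes constraints of the forms $x_u+x_v\le\beta$, $x_u+x_v\ge\beta$ and $x_u-x_v\le\beta$. We ask what the obstructions are for such systems. It turns out that there is only one.

*Switching* at a vertex $v$ reverses all signs at $v$, and corresponds to replacing $x_v$ by $-x_v$. A *minor* of $G$ is obtained by switching, deleting edges and vertices, and contracting even edges that are not loops. We call a $K_4$-subdivision in a bidirected graph a *bad $K_4$* if

(4) after suitable switchings, each of its six paths has one positive edge, while all its other edges are even.

In Section 2 we check that this agrees with the earlier notion for undirected graphs. Our main result (Theorem 2) gives, for any bidirected graph $G$:

$$
(5)\qquad
\begin{array}{l}
\text{(1) determines an integer polyhedron for all } l,h,b\\
\iff \text{(1) is totally dual integral for all } l,h,b\\
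\iff G\text{ contains no bad }K_4\\
\iff G\text{ does not have the undirected }K_4\text{ as a minor.}
\end{array}
$$

For undirected graphs, (5) gives the results of [14] and [9] quoted above. If each edge occurs together with its opposite, it gives (2), strengthened to total dual integrality (Corollary 2a).

The standard reductions to these two cases do not yield (5). For example, take $K_5$ with two disjoint negative edges and eight positive edges. Its odd $K_4$'s are its five $K_4$ subgraphs. Each has edges of both signs, so none is bad, and (5) applies. Statement (2) does not apply. Introducing complementary variables makes the graph undirected, but it turns each negative edge into a path of length 3, and so creates bad $K_4$'s.

The outline of our proof comes from Schrijver [14], who built on Geelen and Guenin [5]. One raises the weight along an edge $f$, finds two odd circuits through $f$ in an optimum dual solution, and exchanges two primal solutions along components. There are two new ingredients. First, in a bidirected graph a single edge can be contracted, which gives the first step at once. Second, we choose the two circuits by means of a vector that violates only $f$. Such a vector is used in [14] to count the circuits through $f$. Here it also certifies that the resulting $K_4$-subdivision is bad. Thus we need neither the structure theory of [8] nor the analysis of crossing chords in [14], and the proof is shorter even in the undirected case.

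We mention some related work. Del Pia and Zambelli [3] gave a totally dual integral description for bidirected graphs without odd circuits in which some columns are multiplied by 2. For the wider class of totally half-modular matrices, Del Pia [2] recently showed that the conjectured list of two excluded minors for the Edmonds–Johnson property is incomplete. Integer programs with two nonzero entries per row are also polynomial-time solvable if the subdeterminants are bounded (Fiorini, Joret, Weltge and Yuditsky [4]). No such bound holds for the class in (5).

## 2. Bidirected graphs without bad $K_4$

This section collects the elementary facts that we need. A *sign vector* is a vector $s\in\{-1,1\}^V$. An edge $e$ is *slack*, *tight* or *violated* under $s$ if $a_e^{\mathsf T}s$ equals $2$, $0$ or $-2$, respectively. We call $s$ *feasible* if it violates no edge. So the edges may be read as clauses with two literals, and the feasible sign vectors as satisfying assignments.

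When switching at $v$, we also negate the $v$-coordinate of every vector under consideration. This preserves inner products and the parity of circuits. Under the all-one vector, the slack edges are the positive ones and the tight edges are the even ones. Hence, by switching, for any sign vector $s$ and any circuit $C$:

(6) $C$ is odd if and only if it has an odd number of nontight edges; and $a_C^{\mathsf T}s$ equals the number of slack edges of $C$ minus the number of violated edges of $C$.

In particular, if $G$ has no odd circuit, then some sign vector makes all edges tight: it suffices to make a spanning forest tight.

**Lemma 1.** *A $K_4$-subdivision $H$ is bad if and only if there is a sign vector on $VH$ under which no edge of $H$ is violated and each of the six paths of $H$ has an odd number of slack edges. In that case, there is one under which each path has exactly one slack edge and no violated edge.*

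**Proof.** If (4) holds, switch accordingly and take the all-one vector.

Conversely, let $s$ be as described. If a path has at least three slack edges, choose two successive ones and negate $s$ on the vertices between them. These two edges become tight, and no other edge changes its status. So we can assume that each path has exactly one slack edge. Switching at the vertices where $s$ is $-1$ gives (4). ∎

By (6), each bad $K_4$ is odd. Let us compare (4) with (3). In an undirected odd $K_4$, the trivalent vertices fall into two classes (one possibly empty) such that a path has even length exactly when it joins different classes. A sign vector changes sign precisely along the tight edges. So a vector as in Lemma 1 must be $1$ on one class and $-1$ on the other. Such values can be extended over a path, by alternating signs except for two consecutive $1$'s, unless the path is a single edge with both ends $-1$. Hence the subdivision fails to be bad exactly when each class spans an unsubdivided edge. This is (3).

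Next we have:

(7) if $G$ has no bad $K_4$ and $f$ is an even edge that is not a loop, then $G/f$ has no bad $K_4$.

Indeed, the edges of a bad $K_4$ in $G/f$, together with $f$ if necessary, form a $K_4$-subdivision in $G$. Lift the sign vector of Lemma 1 by giving both ends of $f$ the same sign. Then $f$ is tight, so this subdivision is bad.

Together, (4) and (7) give the last equivalence in (5).

The *opposite* of an edge is the parallel edge with both signs reversed. For $F\subseteq E$, let $G^F$ arise from $G$ by adding the opposite of each edge in $F$. Then:

(8) $G^E$ contains a bad $K_4$ if and only if $G$ contains an odd $K_4$.

Necessity is clear, as opposite edges have the same parity. For sufficiency, choose one edge on each path of an odd $K_4$. Deleting these six edges leaves four trees, and we switch so that all edges of the trees are even. The even ones among the chosen edges then correspond to a cut of $K_4$. So by switching entire trees we can make all six chosen edges odd. Now replace the negative ones by their opposites.

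Families may contain repeated members. A *cycle* is a family $Z$ of edges in which each vertex has even degree. We put $a_Z:=\frac12\sum_{e\in Z}a_e$.

**Lemma 2.** (i) *For each cycle $Z$, $a_Z$ is a sum of vectors of edges in $Z$ and of odd circuits formed by edges in $Z$.*

(ii) *For each odd circuit $C$ and each $t\in VC$, $a_C-\chi^t$ is a sum of vectors of edges of $C$.*

**Proof.** Let $C$ be any circuit and let $t\in VC$. Going around $C$ from $t$, choose $\varepsilon_e=\pm1$ such that $g:=\sum_{e\in EC}\varepsilon_ea_e$ vanishes outside $t$. By switching at vertices other than $t$, we can make all edges of $C$ but the last one even. Summing the coordinates of $g$ then shows that $g=0$ if $C$ is even and $g=\pm2\chi^t$ if $C$ is odd. In the latter case we can assume $g=-2\chi^t$.

The sum of the $a_e$ with $\varepsilon_e=1$ equals $a_C+\frac12g$. This proves (ii), and also (i) for even circuits. Since each cycle splits into circuits and pairs of equal edges, (i) follows. ∎

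## 3. A min-max relation for sign vectors

A *literal* is a vector $\pm\chi^v$. For $w\in\mathbb Z^V$, a *$w$-decomposition* is a family $\mathcal F$ of edges, odd circuits and literals whose vectors add up to $w$. The *value* of an odd circuit is $1$, that of an edge is $0$, and that of a literal is $-1$. The value $\operatorname{val}(\mathcal F)$ is the sum of the values of its members.

Write $a_m$ for the vector of a member $m$. By (6), for any sign vector $s$:

(9) $a_m^{\mathsf T}s\equiv\operatorname{val}(m)\pmod 2$, and $a_m^{\mathsf T}s\ge\operatorname{val}(m)$ if $s$ is feasible.

So $\operatorname{val}(\mathcal F)\equiv w^{\mathsf T}s\equiv w(V)\pmod2$, and $\operatorname{val}(\mathcal F)\le w^{\mathsf T}s$ for each feasible $s$.

**Theorem 1.** *Let $G$ be a bidirected graph without bad $K_4$ and let $w\in\mathbb Z^V$. Then the minimum of $w^{\mathsf T}s$ over the feasible sign vectors $s$ equals the maximum value of a $w$-decomposition. If no feasible sign vector exists, these values are unbounded.*

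**Proof.** Let $w\in\mathbb Z^V$ and $d\in\mathbb Z$ with $d\equiv w(V)\pmod2$. Call $(w,d)$ *deficient* if $w^{\mathsf T}s\ge d$ for each feasible $s$, while no $w$-decomposition has value at least $d$. We must show that there is no deficient pair. Suppose that $G$ has one, and choose such a $G$ without bad $K_4$ and with $|E|$ minimum.

First suppose that all edges are loops, and let $(w,d)$ be deficient. A positive and a negative loop at the same vertex would form, as odd circuits, a $0$-decomposition of value 2. Adding it repeatedly would give $w$-decompositions of arbitrarily large value. So at each vertex all odd loops have the same sign. Let $s_v$ be this sign, and if $v$ has no odd loop choose $s_v$ with $w_vs_v\le0$. Then $s$ is feasible. Write $w_v\chi^v$ as a sum of $|w_v|$ odd circuits if $w_vs_v>0$, and of $|w_v|$ literals otherwise. This gives a $w$-decomposition of value $w^{\mathsf T}s\ge d$, a contradiction.

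So we can fix an edge $f$ with distinct ends $u$ and $u'$.

**Claim 1.** *There is a deficient pair $(w,d)$ such that some $(w+a_f)$-decomposition $\mathcal F$ has value at least $d$.*

*Proof.* Switch so that $f$ is even, and let $(w,d)$ be any deficient pair. Let $\pi$ be the linear map that replaces the coordinates $u$ and $u'$ by their sum. Its kernel in $\mathbb Z^V$ is $\mathbb Za_f$.

Each feasible sign vector $s'$ of $G/f$ gives a feasible sign vector $s$ of $G$, with $\pi(w)^{\mathsf T}s'=w^{\mathsf T}s\ge d$. By (7) and the minimality of $G$, the graph $G/f$ has a $\pi(w)$-decomposition of value at least $d$. Its edges and literals lift to $G$, and so do its odd circuits, after adding $f$ where needed. Hence, for some integer $k$, $G$ has a $(w+ka_f)$-decomposition of value at least $d$.

Adding copies of $f$, we can assume $k\ge0$. Take the smallest such $k$. Then $k\ge1$, and $(w+(k-1)a_f,d)$ is as required. *End of Proof of Claim 1.*

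Among all triples $w,d,\mathcal F$ as in Claim 1, choose one such that

(10) the sum of the lengths of the odd circuits in $\mathcal F$ is minimum.

The edge $f$ is not a member of $\mathcal F$, since deleting it would leave a $w$-decomposition of value at least $d$.

**Claim 2.** *There are a sign vector $s^0$ that violates $f$ and no other edge, and two members $C_1,C_2$ of $\mathcal F$ that are odd circuits through $f$, such that all edges of $C_1$ and $C_2$ other than $f$ are tight under $s^0$.*

*Proof.* By the minimality of $G$, the pair $(w,d)$ is not deficient in $G-f$. Each $w$-decomposition in $G-f$ is also one in $G$. So $G-f$ has a feasible sign vector $s^0$ with $w^{\mathsf T}s^0\le d-2$. This vector must violate $f$, and hence

$$(11)\qquad \sum_{m\in\mathcal F}a_m^{\mathsf T}s^0=(w+a_f)^{\mathsf T}s^0\le d-4\le\operatorname{val}(\mathcal F)-4.$$

By (6), each member $m$ of $\mathcal F$ satisfies $a_m^{\mathsf T}s^0\ge\operatorname{val}(m)$, unless $m$ is an odd circuit with $f$ as its only nontight edge. In that case $a_m^{\mathsf T}s^0=\operatorname{val}(m)-2$. By (11), there are at least two such members. *End of Proof of Claim 2.*

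We now switch so that $s^0=-\mathbf 1$. Then $f$ is positive, and the $u$–$u'$ paths $P_1:=C_1-f$ and $P_2:=C_2-f$ consist of even edges. On a path of even edges, the slack edges under a feasible $s$ are precisely those along which $s$ changes sign.

Let $Z$ be the cycle $EP_1+EP_2$, in which common edges are counted twice. Let $\mathcal F'$ arise from $\mathcal F$ by removing $C_1$ and $C_2$, and let $r$ be the sum of the vectors in $\mathcal F'$. Then $w=r+a_Z$.

By Lemma 2(i), $a_Z$ is a sum of vectors of edges. So there is a $w$-decomposition of value $\operatorname{val}(\mathcal F')\ge d-2$. Since $(w,d)$ is deficient, parity gives $\operatorname{val}(\mathcal F')=d-2$. Hence $r^{\mathsf T}s\ge d-2$ for each feasible $s$. Define

$$(12)\qquad \mathcal S:=\{s\mid s\text{ is a feasible sign vector with }r^{\mathsf T}s=d-2\}.$$

For $s\in\mathcal S$ we have $a_Z^{\mathsf T}s=w^{\mathsf T}s-(d-2)\ge2$. Therefore

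(13) no $s\in\mathcal S$ is constant on $VP_1\cup VP_2$.

**Claim 3.** *Let $P$ and $P'$ be $u$–$u'$ paths such that $EP+EP'$ is a subfamily of $Z$. Then $EP+EP'=Z$, and some $s\in\mathcal S$ equals $1$ on $VP$.*

*Proof.* Consider the odd circuits $C:=P+f$ and $C':=P'+f$. The family $Z-EP-EP'$ is a cycle of even edges. By Lemma 2(i), we can replace $C_1,C_2$ in $\mathcal F$ by $C$, $C'$ and some edges, and obtain again a $(w+a_f)$-decomposition of value $d$. So (10) gives $EP+EP'=Z$.

Put $w':=w-a_{C'}=r+a_C-a_f$. There is no $w'$-decomposition of value at least $d-1$, since we could add $C'$ to it. On the other hand, $\mathcal F'$ together with $C$ is a $(w'+a_f)$-decomposition of value $d-1$, and its odd circuits have smaller total length than those of $\mathcal F$. By (10), the pair $(w',d-1)$ is not deficient. So some feasible $s$ satisfies

$$(14)\qquad d-3\ \ge\ w'^{\mathsf T}s\ =\ r^{\mathsf T}s+\tfrac12\sum_{e\in EP}a_e^{\mathsf T}s-\tfrac12a_f^{\mathsf T}s\ \ge\ (d-2)+0-1.$$

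Hence $s\in\mathcal S$, all edges of $P$ are tight, and $f$ is slack. As $f$ is positive and the edges of $P$ are even, $s$ equals $1$ on $VP$. *End of Proof of Claim 3.*

It follows that

(15) $P_1$ and $P_2$ traverse their common vertices in the same order.

Indeed, suppose that $p$ precedes $q$ on $P_1$, while $q$ precedes $p$ on $P_2$. Follow $P_1$ until $p$ and continue along $P_2$. Also, follow $P_2$ until $q$ and continue along $P_1$. These two $u$–$u'$ walks together use a proper subfamily of $Z$, and each contains a $u$–$u'$ path. This contradicts Claim 3.

Let $v_0=u,v_1,\dots,v_n=u'$ be the common vertices, in order. For $j=1,\dots,n$, call the $v_{j-1}$–$v_j$ parts of $P_1$ and of $P_2$ the *$j$-segments*. A *selection* is a set of segments containing at least one $j$-segment for each $j$. It is *realized* by $s\in\mathcal S$ if $s$ equals $1$ on all vertices of its segments.

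By Claim 3, each selection with exactly one $j$-segment for each $j$ can be realized. By (13), the set of all segments cannot. Let $\mathcal Q$ be an inclusionwise minimal selection that cannot be realized. Then for some $j$ it contains two $j$-segments $Q_1$ and $Q_2$. Choose $s^1,s^2\in\mathcal S$ realizing $\mathcal Q\setminus\{Q_2\}$ and $\mathcal Q\setminus\{Q_1\}$, respectively. So $s^i$ equals $1$ on $VQ_i$. Define

$$(16)\qquad X:=\{v\in V\mid s^1_v\ne s^2_v\}.$$

Then $X$ contains none of $v_0,\dots,v_n$, and it is disjoint from all segments in $\mathcal Q\setminus\{Q_1,Q_2\}$. Moreover:

(17) $G[X]$ contains a path from $VQ_1$ to $VQ_2$.

Suppose that it does not, and let $K$ be the union of the components of $G[X]$ that meet $VQ_2$. Let $s$ equal $s^2$ on $K$ and $s^1$ elsewhere, and put $s':=s^1+s^2-s$. No edge joins $K$ and $X\setminus K$. So on the two ends of any edge, $s$ agrees with $s^1$ or with $s^2$, and the same holds for $s'$. Hence $s$ and $s'$ are feasible. Since $r^{\mathsf T}s+r^{\mathsf T}s'=2(d-2)$, both belong to $\mathcal S$. But $s$ agrees with $s^1$ on $Q_1$, with $s^2$ on $Q_2$, and with both on the other segments in $\mathcal Q$. So $s$ realizes $\mathcal Q$, a contradiction. This shows (17).

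Let $R$ be a shortest path as in (17), with ends $y_1\in VQ_1$ and $y_2\in VQ_2$. Then $y_i$ is an internal vertex of $Q_i$, and $s^2_{y_1}=s^1_{y_2}=-1$. Let $N$ be a $v_{j-1}$–$v_j$ path consisting of $f$ and one $i$-segment from $\mathcal Q$ for each $i\ne j$. As $N$ avoids $X$, it is disjoint from $R$. So $Q_1,Q_2,N,R$ form a $K_4$-subdivision $H$, with trivalent vertices $v_{j-1},v_j,y_1,y_2$.

Define a sign vector $s^*$ on $VH$ by

$$(18)\qquad s^*:=s^2\text{ on }Q_1,\qquad s^*:=s^1\text{ on }Q_2,\qquad s^*:=1\text{ on }N,\qquad s^*:=-1\text{ on }R.$$

These rules agree at the trivalent vertices. We check the condition of Lemma 1 on each of the six paths.

On $N$, the edge $f$ is slack and the other edges are tight.

The four paths into which $y_1$ and $y_2$ divide $Q_1$ and $Q_2$ have no violated edge, since $s^1$ and $s^2$ are feasible. Each consists of even edges and has opposite signs at its ends. So each has an odd number of slack edges.

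On $R$ we have $s^*=s^0$. Since $f\notin ER$, no edge of $R$ is violated, and the slack edges of $R$ are precisely its odd edges. Each $e\in ER$ has both ends in $X$, so $a_e^{\mathsf T}s^1=-a_e^{\mathsf T}s^2$. As $s^1$ and $s^2$ are feasible, $e$ is tight under $s^1$. Thus, along $R$, the vector $s^1$ changes sign precisely at the odd edges. Since $s^1_{y_1}=1$ and $s^1_{y_2}=-1$, their number is odd.

So $H$ is a bad $K_4$, a contradiction. ∎

For arbitrary right-hand sides we need decompositions without literals.

**Corollary 1a.** *Let $G$ be a bidirected graph without bad $K_4$, and let $w\in\mathbb Z^V$ be a nonnegative linear combination of the vectors $a_e$. If $s$ is a feasible sign vector minimizing $w^{\mathsf T}s$, then there is a $w$-decomposition consisting of edges and exactly $w^{\mathsf T}s$ odd circuits.*

**Proof.** Switch so that $s=\mathbf 1$. Then each edge is positive or even. By Theorem 1, there is a $w$-decomposition $\mathcal F$ of value $w^{\mathsf T}s$. Choose one with as few literals as possible. Each of its members satisfies the inequality in (9) with equality. So the edges in $\mathcal F$ are even, and the literals in $\mathcal F$ have the form $-\chi^v$.

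Suppose that $-\chi^v\in\mathcal F$. Form a digraph on $V$ with an arc $(p,q)$ whenever $\chi^q-\chi^p$ equals $a_e$ for some $e\in E$, or equals $-a_e$ for some edge $e\in\mathcal F$. Let $U$ be the set of vertices reachable from $v$. Then $a_e^{\mathsf T}\chi^U\ge0$ for each $e\in E$, with equality if $e\in\mathcal F$. In particular, $w^{\mathsf T}\chi^U\ge0$. The literals in $\mathcal F$ contribute at most $-1$ to $w^{\mathsf T}\chi^U$. So some odd circuit $C\in\mathcal F$ has a vertex $t$ in $U$.

A directed $v$–$t$ path gives $\chi^t-\chi^v=\sum_{e\in I}a_e-\sum_{e\in J}a_e$, where $I\subseteq E$ and where $J$ is a set of edges occurring in $\mathcal F$. Hence

$$(19)\qquad -\chi^v+a_C+\sum_{e\in J}a_e=(a_C-\chi^t)+\sum_{e\in I}a_e.$$

By Lemma 2(ii), the right-hand side is a sum of vectors of edges. Replacing the members of $\mathcal F$ on the left by these edges keeps the value and removes a literal, a contradiction. ∎

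We can also allow some clauses to be violated at a cost. Call a family of edges and odd circuits *balanced* if its vectors add up to 0. It *uses* an edge $e$ once for each member that equals or contains $e$.

**Corollary 1b.** *Let $F\subseteq E$ and $c:F\to\mathbb Z_+$. Suppose that $G^F$ has no bad $K_4$ and that $G-F$ has a feasible sign vector. Let $\mu$ be the minimum total cost of the edges in $F$ violated by such a vector. Then $2\mu$ equals the maximum number of odd circuits in a balanced family in $G$ that uses each $e\in F$ at most $c_e$ times.*

**Proof.** If a sign vector $s$ violates $k$ edges of an edge or odd circuit $m$, then $a_m^{\mathsf T}s\ge\operatorname{val}(m)-2k$, by (6). Summing over a balanced family shows that the maximum is at most $2\mu$.

For the converse, write $a_e=\alpha+\beta$ for each $e\in F$, where $\alpha,\beta$ are the literals given by the ends of $e$. Subdivide $e$ by a new vertex $p$ into edges $e',e''$ with

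$$(20)\qquad a_{e'}=\chi^p+\alpha,\qquad a_{e''}=\chi^p-\beta.$$

Then $a_{e'}-a_{e''}=a_e$, and the parity of circuits is preserved. The new graph has no bad $K_4$. Otherwise, take a sign vector as in Lemma 1 with one slack edge on each path. Replace each pair $e',e''$ by the opposite of $e$ if $e''$ is slack, and by $e$ if not. This gives a bad $K_4$ in $G^F$.

Let $w:=\sum_{e\in F}c_ea_{e''}$. Given the signs on $V$, the least value of $a_{e''}^{\mathsf T}s$ over the choices of $s_p$ violating neither $e'$ nor $e''$ is $2$ if $e$ is violated, and $0$ otherwise. So the minimum of $w^{\mathsf T}s$ in the new graph is $2\mu$. By Corollary 1a, there is a $w$-decomposition into edges and $2\mu$ odd circuits.

For $e\in F$, let $k$ of these circuits traverse $p$, and let $e',e''$ occur $m',m''$ times as members. Coordinate $p$ gives $k+m'+m''=c_e$. Hence

$$(21)\qquad (\tfrac12k+m')a_{e'}+(\tfrac12k+m'')a_{e''}-c_ea_{e''}=(\tfrac12k+m')a_e.$$

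Now undo the subdivisions in the circuits, replace each member $e'$ by $e$, and discard the members $e''$. By (21), the resulting family is balanced. It uses $e$ exactly $k+m'\le c_e$ times. ∎

## 4. Arbitrary right-hand sides

We derive the result on system (1) by rounding a half-integer optimum solution, in the spirit of Nemhauser and Trotter [12]. Call a constraint *active* at a point if that point satisfies it with equality. The next lemma comes from a standard doubling construction (cf. Hochbaum, Megiddo, Naor and Tamir [10]).

**Lemma 3.** *Let $w\in\mathbb Z^V$ be such that the maximum of $w^{\mathsf T}x$ over* (1)(i),(ii) *is finite. Then it is attained by a half-integer vector $x^*$, and $w=a_Z+z$, where $Z$ is a cycle of edges active at $x^*$ and $z$ is a sum of normal vectors $\pm\chi^v$ of bounds active at $x^*$.*

**Proof.** Introduce variables $x_v^+,x_v^-$ for $v\in V$. Replace each edge constraint $\sigma x_u+\tau x_v\le b_e$ by

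$$(22)\qquad x_u^{\sigma}-x_v^{-\tau}\le b_e,\qquad x_v^{\tau}-x_u^{-\sigma}\le b_e,$$

and each finite bound $\sigma x_v\le\beta$ by $x_v^\sigma-x_v^{-\sigma}\le2\beta$. The substitutions $x_v^\pm:=\pm x_v$ and $x_v:=\frac12(x_v^+-x_v^-)$ carry solutions of either system to solutions of the other. Under both, $\sum_vw_v(x_v^+-x_v^-)=2w^{\mathsf T}x$.

The new constraint matrix is totally unimodular. So the new program has integer optimum primal and dual solutions. The primal solution gives $x^*$. The dual solution gives, after substituting $x_v^\pm=\pm x_v$, an equation $2w=\sum_ey_ea_e+2z$ with $y\in\mathbb Z_+^E$, in which only constraints active at $x^*$ occur. As $\sum_ey_ea_e$ has even entries, $y$ is the multiplicity vector of a cycle. ∎

By Lemmas 3 and 2(i), $w$ is a sum of left-hand sides of (1) whose right-hand sides add up to an integer that is at most $w^{\mathsf T}x^*$. This recovers the fact from [7] that (1) determines the Chvátal closure of (1)(i),(ii).

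**Theorem 2.** *For a bidirected graph $G$, the following conditions are equivalent:*

(i) *$G$ contains no bad $K_4$;*

(ii) *for all $l,h,b$, system* (1) *determines an integer polyhedron; that is,* (1)(i),(ii) *has Chvátal rank at most* 1*;*

(iii) *for all $l,h,b$, system* (1) *is totally dual integral.*

**Proof.** As the right-hand sides of (1) are integer, (iii) implies (ii) by the theorem of Edmonds and Giles (see [13, Chapter 22]).

*(ii)⇒(i).* Suppose that $H$ is a bad $K_4$, and switch as in (4). Put $b_e:=1$ on the six positive edges of $H$, $b_e:=0$ on its even edges, and $b_e:=2$ on all other edges of $G$. Choose $l_v\in\{0,-\infty\}$ and $h_v\in\{1,\infty\}$ arbitrarily. (So the argument applies whichever bounds are present.)

The vector $x:=\frac13\mathbf 1$ satisfies (1)(i),(ii). The difference $b_e-a_e^{\mathsf T}x$ equals $\frac13$ on the positive edges of $H$ and exceeds 1 outside $H$. Each odd circuit $C$ has an edge outside $H$ or at least three positive edges of $H$. So $a_C^{\mathsf T}x\le\frac12(b(EC)-1)$, and $x$ satisfies (1)(iii).

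Suppose that $x$ is a convex combination of integer solutions of (1). The even edges of $H$ are active at $x$, and hence at each of these solutions. So the values $\xi_1\ge\xi_2\ge\xi_3\ge\xi_4$ of such a solution on the trivalent vertices satisfy $\xi_1+\xi_2\le1$. Then $\xi_2\le0$, and so $\xi_1+\dots+\xi_4\le1$. For $x$ this sum is $\frac43$, a contradiction.

*(i)⇒(iii).* Let $w\in\mathbb Z^V$ be such that the maximum of $w^{\mathsf T}x$ over (1) is finite. Then so is the maximum over (1)(i),(ii), since the two polyhedra have the same recession cone. Take $x^*,Z,z$ as in Lemma 3, and let $U:=\{v\mid x^*_v\notin\mathbb Z\}$.

An edge active at $x^*$ has both or none of its ends in $U$, and no bound on a vertex in $U$ is active at $x^*$. Let $G'$ be the bidirected graph on $U$ formed by the active edges with ends in $U$. For an odd circuit $C$, the vector $a_C$ has an odd number of nonzero entries, by (9). So if $C$ lies in $G'$, then $\frac12b(EC)=a_C^{\mathsf T}x^*$ is not an integer. That is,

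$$(23)\qquad \lfloor\tfrac12b(EC)\rfloor=a_C^{\mathsf T}x^*-\tfrac12\quad\text{for each odd circuit }C\text{ of }G'.$$

We first show:

(24) $G'$ has a feasible sign vector.

Take any solution $x$ of (1) and put $y:=x^*-x$. Then $a_e^{\mathsf T}y\ge0$ for each edge $e$ of $G'$. By (23), $a_C^{\mathsf T}y\ge\frac12$ for each odd circuit $C$ of $G'$. So $U_0:=\{v\in U\mid y_v=0\}$ spans no odd circuit of $G'$. Choose signs on $U_0$ making all edges of $G'[U_0]$ tight, and give each $v\in U\setminus U_0$ the sign of $y_v$. Any edge of $G'$ not spanned by $U_0$ has an end $v$ whose sign $\sigma$ satisfies $\sigma y_v>0$, and so is not violated. This gives (24).

Split $Z$ into the cycle $Z'$ of its edges in $G'$ and the cycle $Z''$ of its other edges. The vectors $a_{Z''}$ and $z$ vanish on $U$. Apply Corollary 1a to $G'$ and $a_{Z'}$. We obtain a feasible sign vector $s$ of $G'$, and an $a_{Z'}$-decomposition $\mathcal F'$ in $G'$ consisting of edges and $k:=a_{Z'}^{\mathsf T}s$ odd circuits. Extend $s$ by zeros to $V$, and put

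$$(25)\qquad \hat x:=x^*-\tfrac12s.$$

Then $\hat x$ is integer and $w^{\mathsf T}\hat x=w^{\mathsf T}x^*-\frac12k$.

We check that $\hat x$ satisfies (1). The constraints for the edges of $G'$ hold because $s$ is feasible. The other constraints in (1)(i),(ii) that are active at $x^*$ involve no vertex of $U$. In each remaining constraint of (1)(i),(ii), the left-hand side grows by at most 1 when we pass from $x^*$ to $\hat x$. It thus becomes an integer smaller than the right-hand side plus 1, so the constraint holds. Finally, each integer solution of (1)(ii) satisfies (1)(iii).

By Lemma 2(i), there is an $a_{Z''}$-decomposition $\mathcal F''$ into active edges and odd circuits of active edges. The members of $\mathcal F'$ and $\mathcal F''$, together with the bounds making up $z$, form an integer dual solution. Each of these constraints has right-hand side at most the value of its left-hand side at $x^*$. For the $k$ odd circuits in $\mathcal F'$, the difference is $\frac12$, by (23). So the dual solution has value at most $w^{\mathsf T}x^*-\frac12k=w^{\mathsf T}\hat x$, and hence it is optimum. ∎

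For two-sided systems we obtain the following strengthening of (2).

**Corollary 2a.** *Let $G$ be a bidirected graph without odd $K_4$. Then for all integer $l,h,b',b$ the following system is totally dual integral:*

$$
(26)\qquad
\begin{array}{ll}
l_v\le x_v\le h_v & (v\in V),\\[2pt]
b'_e\le a_e^{\mathsf T}x\le b_e & (e\in E),\\[2pt]
\big(a_C-\sum_{e\in F}a_e\big)^{\mathsf T}x\le\big\lfloor\tfrac12\big(b(EC\setminus F)-b'(F)\big)\big\rfloor & (C\text{ an odd circuit},\ F\subseteq EC).
\end{array}
$$

*If $G$ contains an odd $K_4$, then for some integer $l,h,b',b$ the polyhedron determined by* (26) *is not integer.*

**Proof.** System (26) is system (1) for $G^E$. Apply (8) and Theorem 2, choosing finite bounds in the proof of (ii)⇒(i). ∎
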